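\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Bt}{\mathsf{B}_t}
\newcommand{\Vt}{\mathsf{V}_t}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{One Redundant Feature Breaks the Adversarial Optimality of NTK Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early-stopped NTK neural networks were recently shown to attain the minimax rate of adversarial regression when the covariates fill the input cube. We show that one redundant input coordinate can destroy this optimality, and we determine by how much. Append to $d\ge2$ covariates a Lipschitz function of them. For Sobolev smoothness $s<(d+1)/2$ and attack radius $r$, the minimax rate remains $r^{2\min(1,s)}+n^{-2s/(2s+d)}$. We find the worst-case adversarial risk of the NTK estimator, up to constants, at every training time $1\le t\le n^{1+1/d}$. The best stopping time gives only $r^{4s/(d+1)}+n^{-2s/(2s+d)}$. At the usual stopping time, the standard risk is optimal while the adversarial risk diverges polynomially in $n$. A single explicit distribution attains both rates up to logarithms. After overfitting, the known logarithmic lower bound becomes polynomial.
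\end{abstract}

\section{Introduction}

\subsection{Background}
Small perturbations of the input can change the predictions of an accurate neural network \cite{szegedy}. An influential explanation is that training picks up features which predict the label well but are easy to perturb \cite{tsipras,ilyas}. The Neural Tangent Kernel (NTK) regime \cite{jacot} is a natural place to make this quantitative, since a trained network there is a kernel estimator whose risk can be compared with a minimax benchmark.

Hou, Peng and Yang \cite{hpy} carried out this comparison for covariates with a density bounded above and below on $[0,1]^d$. They showed that the minimax adversarial risk over a ball of $H^s$ has order $r^{2\min(1,s)}+n^{-2s/(2s+d)}$. Their Theorem~4.2 states that, for $s>d/2$, NTK gradient flow attains this rate when stopped at
\[
t^*=n^{\frac{d+1}{2s+d}} .
\]
Their Theorem~5.1 bounds the adversarial risk of the overfitted network below by a multiple of $\log(nr^d)$. Together these results suggest that vulnerability comes from fitting noise and that early stopping removes it.

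In that model every perturbed input is again a possible input. This is no longer so when one coordinate is determined by the others. Such a coordinate carries no information and can be discarded, so it does not make the statistical problem harder. Standard training, however, does not discard it. We ask whether the optimality of early stopping survives a redundant feature, and if not, how much is lost.

\subsection{Contributions}
We keep the $d$-dimensional regression problem and give the network one or more extra coordinates, which are Lipschitz functions of the original ones.
\begin{itemize}
\item \textbf{The Exact Adversarial Learning Curve:} We prove matching upper and lower bounds on the worst-case adversarial risk for all $1\le t\le n^{1+1/d}$, with no logarithmic gap (Theorem~\ref{thm:curve}). For every $s<(d+1)/2$, the best stopping time is polynomially suboptimal in $r$. For example, when $s=1$ the cost of the attack rises from $r^2$ to $r^{4/(d+1)}$. At $s=(d+1)/2$ the loss disappears.
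\item \textbf{One Distribution Defeats All Stopping Times:} We construct a feature and a regression function, independent of $n$, $r$, $t$ and the depth, for which the same loss occurs up to logarithms (Theorem~\ref{thm:fixed}). The feature is smoother than the regression function and arbitrarily close to a constant.
\item \textbf{Polynomial Harm from Overfitting:} With a suitable redundant feature, the interpolant has adversarial risk at least of order $(nr^d)^{1/d}$, even when the labels are pure noise (Theorem~\ref{thm:overfit}).
\end{itemize}

\subsection{Other Related Works}
\textbf{Adversarial Nonparametric Regression.} Peng and Yang obtained the minimax rate over H\"older classes \cite{py1} and the best rate available to interpolating estimators \cite{py2}. Peng \cite{peng} compares three adversarial training methods for shallow networks. Like \cite{hpy}, these works let the covariates fill the cube in which the adversary acts. Under the standard loss, kernel methods can remain optimal for targets outside their reproducing kernel Hilbert space (RKHS) \cite{fs,zll}. Our results show that this tolerance of misspecification does not extend to attacks that leave the support.

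\textbf{Non-Robust Features and Off-Manifold Attacks.} The idea that a predictor tilts along a direction of small variance is due to Tanay and Griffin \cite{tanay}. Our redundant coordinate is a non-robust feature in the sense of \cite{tsipras,ilyas}, and Tsilivis and Kempe \cite{tk} found such features empirically in NTK predictors. Melamed, Yehudai and Vardi \cite{myv} prove vulnerability for data on a linear subspace, where the harmful gradient is inherited from the random initialization. Here the initial function is zero and the harmful gradient is learned. Trade-offs between accuracy and robustness for linearized networks in high dimension appear in \cite{db,hz}. To our knowledge, sharp nonparametric rates for this mechanism were not known. Our main tool, Lemma~\ref{lem:slope}, adapts the local polynomial argument behind sampling inequalities \cite{nww} to a derivative transverse to the data.

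\section{Problem Setup}

\subsection{Adversarial Risk with Redundant Features}
Let $d\ge2$, $p\ge1$ and $D=d+p$. Put $I=[0,1]^d$ and $\Omega=[0,1]^D$, and write points of $\Omega$ as $x=(u,z)$ with $u\in I$. For a map $\phi:I\to[0,1]^p$, let $\Phi(u)=(u,\phi(u))$. We observe $n$ independent copies $(X_i,Y_i)$ of
\[
X=\Phi(U),\qquad Y=f^*(U)+\xi .
\]
\begin{definition}[Adversarial Risk]
For $0\le r\le1$, let $B(x,r)=\{x'\in\Omega:|x'-x|\le r\}$, where $|\cdot|$ is the Euclidean norm. Define
\[
R_A(\hat f;\phi,f^*)=\E\sup_{x'\in B(X,r)}|\hat f(x')-f^*(U)|^2 ,
\]
where the expectation is over the sample and an independent test point.
\end{definition}
This is the risk of \cite{hpy} on the cube $\Omega$. The difference is that $X$ now lies on a graph.

\subsection{The NTK Estimator}
Let $K$ be the NTK on $\Omega$ of the fully connected ReLU network of \cite[Section~4.1]{hpy}, which has at least two hidden layers and mirrored initialization. Let $\mathbf K=(K(X_i,X_j))_{i,j}$ and $\mathbf k(x)=(K(x,X_i))_i$. Gradient flow on the squared loss gives
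\[
\hat f_t=F_t(Y_1,\dots,Y_n),\qquad (F_ty)(x)=\mathbf k(x)^\top\mathbf K^{-1}\big(\mathrm{Id}-e^{-t\mathbf K/n}\big)y .
\]
The limit $\hat f_\infty$ is the minimum norm interpolant. We use just one property of the kernel.

\begin{lemma}[{\cite[Lemma 4.1]{hpy}, based on \cite{cll}}]\label{lem:rkhs}
The RKHS $(\HK,\|\cdot\|_K)$ of $K$ equals $H^m(\Omega)$ with equivalent norms, where $m=(D+1)/2$.
\end{lemma}

\begin{remark}
For a fixed sample, the trained network converges to $\hat f_t$ in probability as the width grows, uniformly in $t$ and $x\in\Omega$ (\cite{lycl}; see \cite[Section~4.1]{hpy}). By Fatou's lemma, each of our lower bounds also holds for the limit inferior of the risk of the network.
\end{remark}

\subsection{Technical Assumptions}
\begin{assumption}[Covariates]
$U$ is uniform on $I$, and $\phi$ belongs to the class $\mathcal L$ of $1$-Lipschitz maps $I\to[0,1]^p$.
\end{assumption}
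\begin{assumption}[Response]
The noise $\xi\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $U$. The target lies in $\mathcal H^s(R)=\{f:\|f\|_{H^s(I)}\le R\}$, where $0<s\le(d+1)/2$.
\end{assumption}
We write
\[
\kappa=\frac{d+1}2,\qquad \theta=\frac s\kappa\in(0,1],\qquad T_n=n^{\frac{d+1}d},\qquad
\mathcal R(t)=\sup_{\phi\in\mathcal L,\ f^*\in\mathcal H^s(R)}R_A(\hat f_t;\phi,f^*).
\]
Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,p,s,R,\sigma$ and $K$. Throughout, $n$ exceeds such a constant. Stopping times are non-random, but they may depend on $n$ and $r$.

\subsection{Goal of the Paper}
The redundant coordinates do not change the benchmark.
\begin{proposition}\label{prop:minimax}
$\displaystyle\inf_{\hat f}\ \sup_{\phi\in\mathcal L,\ f^*\in\mathcal H^s(R)}R_A(\hat f;\phi,f^*)\asymp r^{2\min(1,s)}+n^{-\frac{2s}{2s+d}}$.
\end{proposition}
\begin{proof}
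Without the coordinates $z$, this is \cite[Theorem~3.3]{hpy}. For the upper bound, apply their estimator to $(U_i,Y_i)$ and ignore $z$. For the lower bound, take $\phi$ constant and let the adversary move only $u$.
\end{proof}
We compare the NTK estimator with this benchmark in three steps. Section~3 finds $\mathcal R(t)$ and its minimum over $t$. Section~4 shows that one fixed distribution is nearly least favorable. Section~5 treats $t\ge T_n$.

\section{Early Stopping Is Not Adversarially Optimal}

\subsection{The Adversarial Learning Curve}
\begin{theorem}[Exact Worst-Case Risk]\label{thm:curve}
For all $0\le r\le1$ and $1\le t\le T_n$,
\[
\mathcal R(t)\asymp t^{-\theta}+\frac{t^{d/(d+1)}}n+r^2t^{1-\theta}+\frac{rt}n .
\]
The lower bound needs only one non-constant redundant feature, and an attack on that feature alone.
\end{theorem}
The first two terms are the usual squared bias and variance in dimension $d$. The last two are the costs of fitting the signal and the noise through the redundant feature.

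To see where the third term comes from, take $\phi(u)=\frac12+\epsilon\cos(2\pi Nu_1)$ and $f^*(u)=N^{-s}\cos(2\pi Nu_1)$. Viewed as a function of $u$, the target has RKHS norm of order $N^{\kappa-s}$. On the data it also equals the affine function $N^{-s}\epsilon^{-1}(z-\frac12)$. The second representation is cheaper once $\epsilon$ is a large multiple of $N^{-\kappa}$. We prove that gradient flow acquires its slope by time $t\asymp N^{d+1}$, and the square of that slope has order $t^{1-\theta}$. The proof is in Appendix~A.

\subsection{The Best Stopping Time}
\begin{corollary}[Price of a Redundant Feature]\label{cor:best}
For all $0\le r\le1$,
\[
\inf_{0\le t\le\infty}\mathcal R(t)\asymp r^{\frac{4s}{d+1}}+n^{-\frac{2s}{2s+d}},
\qquad
\mathcal R(t^*)\asymp r^2\,n^{\frac{d+1-2s}{2s+d}}+n^{-\frac{2s}{2s+d}} .
\]
The first rate is attained at $t=\min(t^*,r^{-2})$.
\end{corollary}
At $s=\kappa$, both rates match Proposition~\ref{prop:minimax}, so the optimality result of \cite{hpy} extends to all Lipschitz redundant features. For $s<\kappa$ we have $\theta<\min(1,s)$. No stopping time is then rate optimal when $r\to0$ and $rn^{\kappa/(2s+d)}\to\infty$.

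\begin{remark}
The comparison with \cite{hpy} is most direct for $d/2<s<(d+1)/2$. A network trained on $U$ alone and stopped at $t^*$ has adversarial risk $O(r^2+n^{-2s/(2s+d)})$ by their Theorem~4.2. Now give the network one more coordinate, and keep the sample, the labels and the stopping time. Its standard risk is still $O(n^{-2s/(2s+d)})$, but its adversarial risk can tend to infinity at every fixed $r>0$.
\end{remark}

\section{One Distribution Defeats All Stopping Times}
The least favorable pairs in Theorem~\ref{thm:curve} depend on $t$. This leaves open whether a stopping time tuned to the distribution could do better. The following example rules that out, up to logarithms.

Let $s<\kappa$ and $\gamma=2d+2\kappa/s$. Fix $w\in C_c^\infty((0,1))$ with $0\le w\le1$ and $w=1$ on $[\frac13,\frac23]$. The functions $w_j(v)=w\big(j(j+1)v-j\big)$ are supported in the disjoint intervals $(\frac1{j+1},\frac1j)$. For a large integer $j_0$, define
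\begin{equation}\label{eq:example}
\begin{aligned}
\phi_0(u)&=\frac12+\sum_{j\ge j_0}j^{\gamma}\,2^{-j\kappa}\,w_j(u_2)\cos(2\pi2^ju_1),\\
f_0(u)&=\sum_{j\ge j_0}j^{-2}\,2^{-js}\,w_j(u_2)\cos(2\pi2^ju_1).
\end{aligned}
\end{equation}
If $p>1$, set the other features equal to $\frac12$. In statements about this example, constants may also depend on $w$ and $j_0$.

\begin{theorem}[A Fixed Hard Distribution]\label{thm:fixed}
For each $0<\alpha<\kappa$, we have $\phi_0\in C^\alpha$, and $\|\phi_0-\frac12\|_{C^\alpha}\to0$ as $j_0\to\infty$. For large $j_0$, we have $\phi_0\in\mathcal L$ and $f_0\in\mathcal H^s(R)\cap C^s$, and there is a constant $C$ such that, for all $0<r\le1$,
\begin{align}
R_A(\hat f_t;\phi_0,f_0)&\gtrsim\frac{t^{-\theta}+r^2t^{1-\theta}}{\log^C(et)}\qquad(1\le t\le T_n),\label{eq:fixed1}\\
\inf_{0\le t\le\infty}R_A(\hat f_t;\phi_0,f_0)&\gtrsim\frac{r^{4s/(d+1)}}{\log^C(e/r)}+\frac{n^{-2s/(2s+d)}}{\log^Cn}.\label{eq:fixed2}
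\end{align}
\end{theorem}
For $d\ge4$, the data thus lie on a $C^2$ graph of arbitrarily small curvature. The bound \eqref{eq:fixed1} does not involve $n$, and its proof does not use the noise. Hence neither more data nor clean labels remove the loss. The proof is in Appendix~B.

\section{Overfitting Harms Robustness Polynomially}
\begin{theorem}[Polynomial Divergence]\label{thm:overfit}
Let $T_n\le t\le\infty$ and $0\le r\le1$.
\begin{enumerate}
\item There is $\phi\in\mathcal L$, depending on $n$ and $r$, such that $R_A(\hat f_t;\phi,f^*)\gtrsim1+(nr^d)^{1/d}$ for every $f^*$.
\item For the fixed feature in \eqref{eq:example}, $R_A(\hat f_t;\phi_0,f^*)\gtrsim r^2n^{1/d}/\log^Cn$ for every $f^*$.
\item We have $r^2n^{(d+1-2s)/d}\lesssim\mathcal R(t)\lesssim n^{(d+1-2s)/d}+n^{2/d}$.
\end{enumerate}
\end{theorem}
The bounds in part 3 match when $r>0$ is fixed and $s\le(d-1)/2$. We do not claim sharpness for $t>T_n$ in the remaining cases. The proof is in Appendix~C.

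\begin{remark}
Interpolation alone does not force polynomial growth. When $f^*=0$, the function equal to $Y_i$ at $X_i$ and to zero elsewhere has risk $O(\log n)$; compare \cite{py2}. The polynomial growth comes from minimizing the RKHS norm.
\end{remark}

\section{Conclusion and Future Directions}
With redundant features, early stopping is adversarially optimal at the smoothness $(d+1)/2$ and at no lower smoothness. Below this threshold the attack term of the best stopped network is exactly $r^{4s/(d+1)}$. Its exponent deteriorates with the dimension, although the minimax exponent does not.

Three questions remain. Our example has smoothness just below $(d+1)/2$, and we do not know the rate for smoother features. Our lower bounds do not cover stopping rules that depend on the sample. Finally, we expect that $\mathcal R(t)\asymp\mathcal R(T_n)$ up to logarithms for all $t\ge T_n$, but have proved this only in the case noted after Theorem~\ref{thm:overfit}.

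\appendix
\section{Proof of Section 3}

\subsection{Preliminaries}
Write $\|y\|_n^2=\frac1n\sum_iy_i^2$ for $y\in\R^n$. For $g\in\HK$, let $Sg=(g(X_i))_i$ and $\|g\|_n=\|Sg\|_n$. Split $\hat f_t=\bar f_t+\eta_t$, where $\bar f_t=F_t(f^*(U_i))_i$ and $\eta_t=F_t(\xi_i)_i$. Put
\[
\Bt=\E\sup_{x'\in B(X,r)}|\bar f_t(x')-f^*(U)|^2,\qquad \Vt=\E\sup_{x'\in B(X,r)}\eta_t(x')^2 .
\]
Averaging over the two signs of the noise vector gives the first inequality in
\begin{equation}\label{eq:BV}
\max(\Bt,\Vt)\le R_A(\hat f_t;\phi,f^*)\le2\Bt+2\Vt .
\end{equation}
Since $m-D/2=1/2$, Sobolev embedding and scaling give
\begin{equation}\label{eq:holder}
\|g\|_\infty\lesssim\|g\|_K,\qquad |g(x)-g(x')|^2\lesssim|x-x'|\,\|g\|_K^2,\qquad
\Big\|\chi\Big(\frac{\cdot-x}\rho\Big)\Big\|_K^2\lesssim\frac1\rho .
\end{equation}
The last bound holds for each fixed $\chi\in C_c^\infty(\R^D)$ and all $0<\rho\le1$.

\begin{lemma}[Gradient Flow]\label{lem:flow}
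Let $\psi\in\HK$ and $y\in\R^n$, and let $\ell$ be a bounded linear functional on $\HK$.
\begin{enumerate}
\item[(a)] For $0<t<\infty$, both $\sqrt t\,\|F_ty-\psi\|_n$ and $\|F_ty-\psi\|_K$ are at most $\sqrt t\,\|y-S\psi\|_n+\|\psi\|_K$.
\item[(b)] For finite $\tau>0$ and $\tau\le t\le\infty$, let $h=F_tS\psi$. Then $\sqrt\tau\,\|h-\psi\|_n$, $\|h-\psi\|_K$ and $\|h\|_K$ are at most $\|\psi\|_K$.
\item[(c)] Given the design, $\Var_\xi\ell(\eta_t)=\sigma^2\sup_{y\ne0}\ell(F_ty)^2/\sum_iy_i^2$. For $0<t<\infty$, this is at most
\[
\frac{2\sigma^2}n\sup_{g\ne0}\frac{\ell(g)^2}{\|g\|_n^2+\|g\|_K^2/t}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take adjoints with respect to $\|\cdot\|_n$. Then $F_t=S^*q_t(SS^*)$, where $q_t(\lambda)=(1-e^{-t\lambda})/\lambda\le\min(t,1/\lambda)$. Hence $\|SF_t\|\le1$ and $\|F_t\|^2\le t$. Moreover $\psi-F_tS\psi=e^{-tS^*S}\psi$, and $\lambda e^{-2t\lambda}\le1/t$. This proves (a) and (b), with $t=\infty$ obtained as a limit. The identity in (c) holds because $y\mapsto\ell(F_ty)$ is linear. The inequality follows from (a) with $\psi=0$.
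\end{proof}

\begin{lemma}[Values on the Graph]\label{lem:point}
Let $1\le\tau\le T_n$ and $u\in I$. There is a function $L_\tau(u)$ of the design, with $\E L_\tau(u)\lesssim\tau^{d/(d+1)}$, such that every $g\in\HK$ satisfies
\[
g(\Phi(u))^2\lesssim\tau^{\frac d{d+1}}\Big(\|g\circ\Phi\|_2^2+\frac{\|g\|_K^2}\tau\Big),\qquad
g(\Phi(u))^2\le L_\tau(u)\Big(\|g\|_n^2+\frac{\|g\|_K^2}\tau\Big).
\]
\end{lemma}
\begin{proof}
Let $b=\tau^{-1/(d+1)}\in[n^{-1/d},1]$. By \eqref{eq:holder},
\[
g(\Phi(u))^2\lesssim g(\Phi(v))^2+|u-v|\,\|g\|_K^2 .
\]
Averaging over $v\in I$ with $|v-u|\le b$ gives the first bound. For the second, average over the $k=\lceil nb^d\rceil$ points $U_i$ nearest to $u$. We may then take $L_\tau(u)=C(n/k+\tau\rho_k)$, where $\rho_k$ is the distance from $u$ to the $k$th of them. The volume of $\{v\in I:|v-u|\le\rho_k\}$ is at least $c\rho_k^d$. This volume is a uniform order statistic with mean $k/(n+1)$. Hence $\E\rho_k\lesssim b$, and $\E L_\tau(u)\lesssim b^{-d}$.
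\end{proof}

\subsection{Upper Bound}
Functions in $\HK$ need not be Lipschitz, but they are Lipschitz on average near the graph.

\begin{lemma}[Modulus of Continuity]\label{lem:modulus}
For $g\in\HK$,
\[
\int_I\sup_{x'\in B(\Phi(u),r)}|g(x')-g(\Phi(u))|^2\,du\lesssim r^2\|g\|_K^2 .
\]
\end{lemma}
\begin{proof}
Suppose $h\in L^2(\R^D)$ has Fourier support in $\{|\omega|\le2^j\}$. On each cube $Q$ of the grid of side $2^{-j}$, Sobolev embedding gives
\[
\sup_Qh^2\lesssim2^{jD}\sum_{k\le D}4^{-jk}\|\nabla^kh\|_{L^2(Q)}^2 .
\]
Thus $\sum_Q\sup_Qh^2\lesssim2^{jD}\|h\|_2^2$. A given $Q$ meets $B(\Phi(u),r)$ for a set of $u$ of measure $O((r+2^{-j})^d)$. Therefore
\begin{equation}\label{eq:pp}
\int_I\sup_{B(\Phi(u),r)}h^2\,du\lesssim(r+2^{-j})^d\,2^{jD}\|h\|_2^2 .
\end{equation}
Extend $g$ to $H^m(\R^D)$ and split it into dyadic frequency bands $g_j$, $j\ge0$. Then $\|g_j\|_2^2\lesssim2^{-j(D+1)}\|g\|_K^2$, and $\sum_jg_j$ converges uniformly.

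If $2^{-j}\ge r$, use the mean value theorem and apply \eqref{eq:pp} to the first derivatives of $g_j$. The integral in the lemma, with $g_j$ in place of $g$, is then $O(r^22^{-j(d-1)}\|g\|_K^2)$. If $2^{-j}<r$, apply \eqref{eq:pp} to $g_j$ to get $O(r^d2^{-j}\|g\|_K^2)$. Since $d\ge2$, the square roots of these bounds sum to $O(r\|g\|_K)$. Minkowski's inequality finishes the proof.
\end{proof}

We will use a standard almost orthogonality estimate for finite sums on $\R^D$:
\begin{equation}\label{eq:orth}
\text{if }\|\psi_j\|_{H^k}\lesssim2^{j(k-m)}a_j\text{ for }k=0\text{ and }k=\lceil m\rceil+1,\quad\text{then}\quad\Big\|\sum_j\psi_j\Big\|_{H^m}^2\lesssim\sum_ja_j^2 .
\end{equation}
Indeed, the hypothesis extends to intermediate $k$ by H\"older's inequality on the Fourier side. For $i\le j$ we then have $|\langle\psi_i,\psi_j\rangle_{H^m}|\le\|\psi_i\|_{H^{m+1}}\|\psi_j\|_{H^{m-1}}\lesssim2^{i-j}a_ia_j$, and summing gives \eqref{eq:orth}.

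\begin{lemma}[Approximation]\label{lem:approx}
For $t\ge1$ there is $\psi\in\HK$ with $\|f^*-\psi\circ\Phi\|_2^2+\|\psi\|_K^2/t\lesssim t^{-\theta}$.
\end{lemma}
\begin{proof}
Extend $f^*$ to $H^s(\R^d)$ and split it into orthogonal dyadic frequency bands $f_j$, so that $\sum_j4^{js}\|f_j\|_2^2\lesssim1$. Extend $\phi$ to $\R^d$ by composing it with the projection onto $I$. Mollifying at scale $2^{-j}$ gives maps $\phi_j$ with $|\phi_j-\phi|\le2^{-j}$ and $|\nabla^k\phi_j|\lesssim2^{j(k-1)}$ for $k\ge1$.

Take $\chi\in C_c^\infty(\R^p)$ equal to $1$ on the unit ball, and put
\[
\psi_j(u,z)=f_j(u)\,\chi\big(2^j(z-\phi_j(u))\big).
\]
Then $\psi_j\circ\Phi=f_j$. The $k$th derivatives of the second factor are $O(2^{jk})$, and for each $u$ its support in $z$ has measure $O(2^{-jp})$. Hence, for integers $k\ge0$,
\[
\|\psi_j\|_{H^k}\lesssim2^{j(k-p/2)}\|f_j\|_2=2^{j(k-m)}\,2^{j\kappa}\|f_j\|_2 .
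\]
By \eqref{eq:orth}, $\psi=\sum_{j\le J}\psi_j$ satisfies $\|\psi\|_K^2\lesssim4^{J(\kappa-s)}$. Also $\|f^*-\psi\circ\Phi\|_2^2\lesssim4^{-Js}$. Choose $J$ with $4^{J\kappa}\asymp t$.
\end{proof}

\begin{lemma}[Empirical and Population Norms]\label{lem:sampling}
Let $\tau_n=(cn/\log n)^{(d+1)/d}$ for a small constant $c$, and define
\[
\Lambda_t^{(i)}=\sup_{g\ne0}\frac{\|g\circ\Phi\|_2^2}{\frac1n\sum_{k\ne i}g(X_k)^2+\|g\|_K^2/t}.
\]
Then $\E\Lambda_t^{(i)}\lesssim1+t/\tau_n$ for $1\le t\le T_n$.
\end{lemma}
\begin{proof}
We use the matrix Chernoff bound \cite{tropp}. It says that the average of $n'$ i.i.d.\ positive semidefinite $M\times M$ matrices, with mean $\mathrm{Id}$ and norm at most $L$, dominates $\mathrm{Id}/2$ with probability at least $1-Me^{-n'/(8L)}$.

Round $U_k$ to the center $\tilde U_k$ of its cube in the grid of side $n^{-2}$. Define quadratic forms
\[
\omega_k(g)=g(\Phi(\tilde U_k))^2+\|g\|_K^2/\tau_n,\qquad \omega=\E\,\omega_k .
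\]
Since $\tau_n\le n^2$, \eqref{eq:holder} shows that rounding changes these forms by at most a constant factor. Lemma~\ref{lem:point} therefore gives $\omega_k\le L\omega$ with $L\lesssim cn/\log n$.

The kernel sections at the rounded points span a space of dimension at most $n^{2d}$. Each form splits over this space and its orthogonal complement, and on the complement $\omega_k=\omega$. So, for small $c$, we have $\frac1{n-1}\sum_{k\ne i}\omega_k\ge\omega/2$ with probability at least $1-n^{-2}$. On this event $\Lambda^{(i)}_{\tau_n}\lesssim1$, and thus $\Lambda_t^{(i)}\lesssim\max(1,t/\tau_n)$. Off this event, use $\Lambda_t^{(i)}\lesssim t\le n^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:curve}]
\textbf{Step 1: Signal.} Take $\psi$ from Lemma~\ref{lem:approx}, and put $e=f^*-\psi\circ\Phi$ and $g=\bar f_t-\psi$. By Lemma~\ref{lem:flow}(a),
\[
\|g\|_n^2+\frac{\|g\|_K^2}t\le\frac4n\sum_i\Big(e(U_i)^2+\frac{\|\psi\|_K^2}t\Big).
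\]
In particular $\E\|\bar f_t\|_K^2\lesssim t^{1-\theta}$. Also, $\|g\circ\Phi\|_2^2$ is at most $\min_i\Lambda_t^{(i)}$ times the left side. Since $\Lambda_t^{(i)}$ is independent of $U_i$, Lemma~\ref{lem:sampling} gives
\[
\E\|g\circ\Phi\|_2^2\lesssim(1+t/\tau_n)\,t^{-\theta}\lesssim t^{-\theta}+t^{d/(d+1)}/n .
\]
The last step is clear for $t\le\tau_n$. For $t>\tau_n$ it follows from $\tau_n^{-\theta}T_n/\tau_n\lesssim1/\log n\lesssim t^{d/(d+1)}/n$. Applying Lemma~\ref{lem:modulus} to $\bar f_t$, we conclude that
\[
\Bt\lesssim t^{-\theta}+t^{d/(d+1)}/n+r^2t^{1-\theta}.
\]

\textbf{Step 2: Noise.} Lemmas~\ref{lem:flow}(c) and~\ref{lem:point} give $\E\,\eta_t(X)^2\lesssim t^{d/(d+1)}/n$. Given the design, $\eta_t$ is a centered Gaussian process. By Lemma~\ref{lem:flow}(c) and \eqref{eq:holder},
\[
\Var_\xi\big(\eta_t(x')-\eta_t(x'')\big)\lesssim(t/n)\,|x'-x''| .
\]
In the metric $|x'-x''|^{1/2}$, the ball $B(x,r)$ is covered by $(3r/\delta^2)^D$ balls of radius $\delta\le\sqrt r$. Dudley's entropy bound \cite[Section~8.1]{versh} yields
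\[
\E_\xi\sup_{x'\in B(x,r)}|\eta_t(x')-\eta_t(x)|^2\lesssim\frac tn\Big(\int_0^{\sqrt r}\sqrt{\log(3r/\delta^2)}\,d\delta\Big)^2\lesssim\frac{rt}n .
\]
Thus $\Vt\lesssim(t^{d/(d+1)}+rt)/n$. Now apply \eqref{eq:BV}.
\end{proof}

\subsection{Lower Bound}\label{app:lower}
Here we allow all $t\le\infty$ and write $\tau=\min(t,T_n)$.

\begin{lemma}[Variance on the Graph]\label{lem:var}
If $\tau$ exceeds a constant, then $\Vt\gtrsim\tau^{d/(d+1)}/n$ for every $\phi\in\mathcal L$.
\end{lemma}
\begin{proof}
Fix $x=\Phi(u)$ and let $\rho=M\tau^{-1/(d+1)}\le1$, where $M$ is a large constant. Let $\psi=\chi((\cdot-x)/\rho)$ for a bump function with $\chi(0)=1$, and let $h=F_tS\psi$. Lemmas~\ref{lem:flow}(b) and~\ref{lem:point}, with \eqref{eq:holder}, give
\[
\E(h(x)-1)^2\lesssim\frac{\tau^{d/(d+1)}}{\rho\tau}=\frac1M .
\]
Also $\E\sum_i\psi(X_i)^2\lesssim n\rho^d$. By Markov's inequality, with probability at least $1/2$ we have both $h(x)\ge1/2$ and $\sum_i\psi(X_i)^2\lesssim n\rho^d$. Lemma~\ref{lem:flow}(c) with $y=S\psi$ gives $\E\,\eta_t(x)^2\gtrsim1/(n\rho^d)$. Integrate over $u$.
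\end{proof}

\paragraph{Reduction to one feature.} In the remaining lower bounds, all redundant features but the first equal $\frac12$ and are not attacked. By the trace theorem, the restriction of $K$ to this slice has RKHS $H^{m-(p-1)/2}([0,1]^{d+1})$. We may therefore assume that $p=1$ and $m=d/2+1\ge2$. We also subtract $\frac12$ from $z$ and from $\phi$, so that $\Omega=I\times[-\frac12,\frac12]$.

For $g\in\HK$ and almost every $u$, the function $g(u,\cdot)$ lies in $H^2$ and is continuously differentiable. Define
\[
\partial g(u)=\partial_zg(u,\phi(u)),\qquad \Delta_ag(u)=g(u,\phi(u)+a)-g(u,\phi(u)).
\]
If $|\phi|\le\frac14$ on a set $E\subset I$ and $0\le a\le\min(r,\frac14)$, the triangle inequality gives
\begin{equation}\label{eq:attack}
\Bt\ge\tfrac14\,\E\|\Delta_a\bar f_t\|_{L^2(E)}^2,\qquad \Vt\ge\tfrac14\,\E\|\Delta_a\eta_t\|_{L^2(E)}^2 .
\end{equation}

\paragraph{Local polynomials.} Let $N\ge4$ be an integer and $b=1/N$. A \emph{cell} is a cube $Q=b(k+I)\subset I$ with $k\in\mathbb Z^d$. Let $\mathcal P$ be the space of polynomials in $d+1$ variables of degree less than $m$.

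For $g\in\HK$, let $e_Q$ be its Sobolev--Slobodeckij seminorm of order $m$ on $Q\times[-b,b]$. These boxes have disjoint interiors, so $\sum_Qe_Q^2\lesssim\|g\|_K^2$. The Bramble--Hilbert lemma, for integer or fractional order \cite{ds}, says that on a fixed box the $H^m$ distance from a function to $\mathcal P$ is at most a constant times its seminorm. Rescaling and using $2m-(d+1)=1$, we obtain $P_Q\in\mathcal P$ with
\begin{equation}\label{eq:bh}
\sup_{Q\times[-b,b]}|g-P_Q|^2\lesssim b\,e_Q^2,\qquad
\int_Q\sup_{|z|\le b}|\partial_z(g-P_Q)|^2\,du\lesssim b^{d-1}e_Q^2 .
\end{equation}
The second bound uses $m\ge2$ and the following one-dimensional embedding, integrated over $u$ on a fixed box:
\begin{equation}\label{eq:1d}
\int\sup_z|\partial_zh|^2\,du\lesssim\|\partial_zh\|_2^2+\|\partial_z^2h\|_2^2 .
\end{equation}

The next lemma is the key step. When the graph oscillates, values at the sample points determine the derivative in the redundant direction.

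\begin{lemma}[Fitting the Values Forces the Slope]\label{lem:slope}
There are constants $C_0\ge1$ and $c_1>0$ with the following property. Suppose that $nb^d\ge C_0$, $0<\epsilon\le b$ and $0<\rho\le1$. Let $E$ be a union of cells with $|E|\le\rho^d$, on which $\phi(u)=\epsilon\cos(2\pi Nu_1)$.

With probability at least $3/4$, the following holds for all $h,\psi\in\HK$, $\beta>0$ and $0\le a\le\rho/4$. If $\partial\psi=\beta$ on $E$ and
\begin{equation}\label{eq:cond}
\Big(\frac{b^{d+1}}{\epsilon^2}+a\rho^{d-2}\Big)\Big(\frac{\|h-\psi\|_n^2}{b^{d+1}}+\|h\|_K^2+\|\psi\|_K^2\Big)\le c_1\beta^2|E|,
\end{equation}
then $\|\Delta_ah\|_{L^2(E)}^2\ge a^2\beta^2|E|/8$.
\end{lemma}
\begin{proof}
\textbf{Step 1: Good cells.} For $P\in\mathcal P$, put $P^\sharp(v)=P(v,\cos2\pi v_1)$. Suppose $P^\sharp$ vanishes on $I$. Then it vanishes on $\R^d$ by analyticity. For fixed $v_2,\dots,v_d$ and $\zeta\in[-1,1]$, the polynomial $v_1\mapsto P(v,\zeta)$ thus has infinitely many zeros, so $P=0$. Hence $\|P^\sharp\|_{L^2(I)}$ is a norm on the finite-dimensional space $\mathcal P$.

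Call a cell $Q=b(k+I)$ \emph{good} if, for all $P\in\mathcal P$,
\[
\frac12\|P^\sharp\|_{L^2(I)}^2\le\frac1{nb^d}\sum_{U_i\in Q}P^\sharp(NU_i-k)^2\le2\|P^\sharp\|_{L^2(I)}^2 .
\]
Taking $P=1$ shows that a good cell contains at most $2nb^d$ points. In an orthonormal basis, the matrix of the middle form has mean $\mathrm{Id}$, and its entries have variance $O(1/(nb^d))$. For large $C_0$, Chebyshev's inequality shows that each cell is good with probability at least $7/8$. Let $G$ be the union of the good cells in $E$. By Markov's inequality, $|G|\ge|E|/2$ with probability at least $3/4$. We work on this event.

\textbf{Step 2: The derivative on good cells.} Let $g\in\HK$ and let $Q\subset G$ be a cell. Put $P(v,\zeta)=P_Q(b(k+v),\epsilon\zeta)$, so that $P^\sharp(NU_i-k)=P_Q(X_i)$ for $U_i\in Q$. Equivalence of norms on $\mathcal P$, goodness of $Q$ and \eqref{eq:bh} give
\[
\epsilon^2\sup_Q|\partial P_Q|^2\le\sup_{I\times[-1,1]}|\partial_\zeta P|^2\lesssim\frac1{nb^d}\sum_{U_i\in Q}P_Q(X_i)^2\lesssim\frac1{nb^d}\sum_{U_i\in Q}g(X_i)^2+b\,e_Q^2 .
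\]
Since $\epsilon\le b$, \eqref{eq:bh} also gives $\epsilon^2\int_Q|\partial(g-P_Q)|^2\lesssim b^{d+1}e_Q^2$. Multiply the last display by $|Q|=b^d$, combine the two bounds and sum over $Q$. This yields
\begin{equation}\label{eq:observe}
\epsilon^2\|\partial g\|_{L^2(G)}^2\lesssim\|g\|_n^2+b^{d+1}\|g\|_K^2 .
\end{equation}

\textbf{Step 3: From the derivative to an attack.} The set $Z=\{(u,z):u\in E,\ 0\le z-\phi(u)\le a\}$ lies in $\Omega$ and has volume at most $\rho^{d+1}$. We have $\partial_z^2h\in H^{(d-2)/2}(\Omega)$, and this space embeds in $L^q(\Omega)$ for $q=2(d+1)/3\ge2$. Taylor's formula and H\"older's inequality give
\[
\|\Delta_ah-a\,\partial h\|_{L^2(E)}^2\le a^3\int_Z|\partial_z^2h|^2\lesssim a^3|Z|^{1-2/q}\|h\|_K^2\le a^3\rho^{d-2}\|h\|_K^2 .
\]
On $E$ we have $\Delta_ah-a\beta=(\Delta_ah-a\,\partial h)+a\,\partial(h-\psi)$. Apply \eqref{eq:observe} to $g=h-\psi$ and use \eqref{eq:cond}. For small $c_1$, we get $\|\Delta_ah-a\beta\|_{L^2(G)}^2\le a^2\beta^2|E|/8$. Since $\|a\beta\|_{L^2(G)}^2\ge a^2\beta^2|E|/2$, the triangle inequality proves the lemma.
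\end{proof}

\begin{lemma}[Fast Oscillations Need a Large Norm]\label{lem:bias}
Let $E$ be a union of cells on which $|\phi|\le\epsilon$. For all $g\in\HK$ and $A>0$,
\[
\|g\circ\Phi-A\cos(2\pi Nu_1)\|_{L^2(E)}\ge cA|E|^{1/2}-C(\epsilon+b^\kappa)\|g\|_K .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:1d}, $\|g\circ\Phi-g(\cdot,0)\|_{L^2(E)}\lesssim\epsilon\|g\|_K$. By \eqref{eq:bh},
\[
\sum_Q\|g(\cdot,0)-P_Q(\cdot,0)\|_{L^2(Q)}^2\lesssim b^{d+1}\|g\|_K^2 .
\]
Finally, $\cos2\pi v_1$ has positive $L^2(I)$ distance from the polynomials of degree less than $m$. Thus $\|P_Q(\cdot,0)-A\cos(2\pi Nu_1)\|_{L^2(Q)}^2\gtrsim A^2|Q|$ on every cell. Combine the three bounds.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:curve}]
By \eqref{eq:BV}, it suffices to obtain each term from some pair $(\phi,f^*)$. We use the bound $\|\cos(2\pi Nu_1)\|_{H^s(I)}\lesssim N^s$.

\textbf{Step 1: The standard terms.} Let $0\le t<\infty$. Take $\phi=0$ and $f^*=A\cos(2\pi Nu_1)$, where $A=cN^{-s}$ and $N=\lceil M(1+t)^{1/(d+1)}\rceil$. By Lemma~\ref{lem:flow}(a), $\|\bar f_t\|_K\le\sqrt t\,A$. For a large constant $M$, Lemma~\ref{lem:bias} with $E=I$ and $\epsilon=0$ gives
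\begin{equation}\label{eq:biaslow}
\mathcal R(t)\gtrsim A^2\asymp(1+t)^{-\theta}.
\end{equation}
This proves the theorem for bounded $t$, so we now assume that $\tau$ is large. Lemma~\ref{lem:var} supplies the second term.

For the other two terms, let $N=N(\tau)$ be the largest power of two not exceeding $C_0^{-1/d}\tau^{1/(d+1)}$, and let $b=1/N$. Then
\begin{equation}\label{eq:scale}
nb^d\ge C_0,\qquad \tau\lesssim b^{-(d+1)}\le\tau .
\end{equation}
By Lemma~\ref{lem:flow}(b), when $h=F_tS\psi$ the second factor in \eqref{eq:cond} is at most $3\|\psi\|_K^2$.

\textbf{Step 2: The signal term.} Let $\epsilon=Mb^\kappa$ and $\beta=cb^s/\epsilon$, and take
\[
\phi=\epsilon\cos(2\pi Nu_1),\qquad f^*=\beta\phi,\qquad \psi(u,z)=\beta z .
\]
Then $f^*\in\mathcal H^s(R)$. Since $\kappa>1$, for large $\tau$ we have $\epsilon\le b/(2\pi)$, so $\phi$ is $1$-Lipschitz. Moreover $\bar f_t=F_tS\psi$ and $\|\psi\|_K\lesssim\beta$.

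With $E=I$ and $\rho=1$, the left side of \eqref{eq:cond} is $O((M^{-2}+a)\beta^2)$. So the condition holds for a large constant $M$ and $a=c'r$ with $c'$ small. Lemma~\ref{lem:slope} and \eqref{eq:attack} give
\begin{equation}\label{eq:signallow}
\Bt\gtrsim r^2\beta^2\asymp r^2\tau^{1-\theta}.
\end{equation}

\textbf{Step 3: The noise term.} We find a feature $\phi$, depending only on $\tau$ and $r$, such that
\begin{equation}\label{eq:noiselow}
\Vt\gtrsim r\tau/n .
\end{equation}
Let $C_1$ be a large constant. If $r\le C_1b$, then \eqref{eq:noiselow} follows from Lemma~\ref{lem:var}. Otherwise put
\[
\rho=b\lfloor r/b\rfloor\in[r/2,r],\qquad \epsilon=Mb\,(b/\rho)^{(d-1)/2},\qquad \phi=\epsilon\cos(2\pi Nu_1).
\]
We choose $C_1$ after $M$, so that $\epsilon\le b/(2\pi)$.

The cube $I$ contains at least $(2\rho)^{-d}$ non-overlapping cubes of side $\rho$ that are unions of cells. Let $E$ be one of them, with center $u_E$. Fix $\chi\in C_c^\infty(\R^{d+1})$ equal to $1$ on $[-1,1]^{d+1}$, and put
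\[
\psi(u,z)=z\,\chi\big((u-u_E)/\rho,\ z/\rho\big),\qquad h=F_tS\psi .
\]
Then $\partial\psi=1$ on $E$, and $\|\psi\|_K^2\lesssim\rho^2\rho^{-1}=\rho$ by \eqref{eq:holder}. The left side of \eqref{eq:cond} is $O((M^{-2}+a/\rho)\rho^d)$. So the condition holds for a large constant $M$ and $a=c'\rho$ with $c'$ small.

Also $\E\sum_i\psi(X_i)^2\lesssim n\rho^d\epsilon^2$. By Lemma~\ref{lem:slope} and Markov's inequality, with probability at least $1/2$,
\[
\|\Delta_ah\|_{L^2(E)}^2\gtrsim\rho^{d+2}\qquad\text{and}\qquad\sum_i\psi(X_i)^2\lesssim n\rho^d\epsilon^2 .
\]
Apply Lemma~\ref{lem:flow}(c) with $\ell(g)=\Delta_ag(u)$ and $y=S\psi$, and integrate over $u\in E$. We obtain
\[
\E\|\Delta_a\eta_t\|_{L^2(E)}^2\gtrsim\frac{\rho^2}{n\epsilon^2}\asymp\frac{\rho^{d+1}\tau}n .
\]
Summing over the cubes $E$ and using \eqref{eq:attack} proves \eqref{eq:noiselow}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:best}}
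For $1\le t\le t^*$ we have $t^{d/(d+1)}/n\le t^{-\theta}$, and so $rt/n\le r\sqrt t\,t^{-\theta}$. Theorem~\ref{thm:curve} then reads $\mathcal R(t)\asymp t^{-\theta}(1+r^2t)$. This gives the stated values at $t^*$ and at $\min(t^*,r^{-2})$.

For all $1\le t\le T_n$,
\[
t^{-\theta}(1+r^2t)\ge r^{2\theta},\qquad t^{-\theta}+t^{d/(d+1)}/n\ge n^{-2s/(2s+d)} .
\]
For $t<1$, \eqref{eq:biaslow} gives $\mathcal R(t)\gtrsim1$. For $t>T_n$, Lemma~\ref{lem:var} gives the same. \qed

\section{Proof of Section 4}
\textbf{Step 1: Regularity.} The $k$th derivatives of $w_j(u_2)\cos(2\pi2^ju_1)$ are $O(2^{jk})$. By interpolation, its $C^\alpha$ and $H^\alpha$ norms on $I$ are $O(2^{j\alpha})$ for each $\alpha>0$. The regularity claims follow by summing in \eqref{eq:example}. Since $\kappa>1$, the feature $\phi_0$ is $1$-Lipschitz for large $j_0$.

\textbf{Step 2: Comparison functions.} We use the conventions of Appendix~\ref{app:lower}. Put
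\[
\epsilon_j=j^\gamma2^{-j\kappa},\qquad A_j=j^{-2}2^{-js},\qquad \beta_j=A_j/\epsilon_j=j^{-\gamma-2}2^{j(\kappa-s)} .
\]
Let $E_j$ be the union of the cells of side $2^{-j}$ on which $w_j(u_2)=1$. For large $j$, we have $|E_j|\asymp j^{-2}$ and $\epsilon_j\le2^{-j}$. On $E_j$, each series in \eqref{eq:example} reduces to its $j$th term.

Take $\chi\in C_c^\infty((0,1))$ equal to $1$ on the support of $w$, and define $\chi_j$ from $\chi$ as $w_j$ is defined from $w$. Let $\zeta_j(u,z)=z\chi_j(u_2)$. Since $m\le d$,
\begin{equation}\label{eq:zeta}
\|\zeta_j\|_K\lesssim j^{2d},\qquad \zeta_j\circ\Phi=\epsilon_jw_j(u_2)\cos(2\pi2^ju_1).
\end{equation}
Let $\psi_J=\sum_{j_0\le i\le J}\beta_i\zeta_i$. The $\beta_i$ eventually grow geometrically, and the supports of the $\chi_i$ are disjoint. Hence
\[
\|\psi_J\|_K\lesssim J^{2d}\beta_J,\qquad \|f_0-\psi_J\circ\Phi\|_\infty\le A_J,\qquad \partial\psi_J=\beta_j\text{ on }E_j\quad(j_0\le j\le J).
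\]

Now let $t\le T_n$ be large, and define $j$ by $2^j=N(t)$ as in \eqref{eq:scale}. Then $j\asymp\log t$ and $\sqrt t\,A_j\asymp j^\gamma\beta_j$. Choose $J=j+\lceil(2/s)\log_2j\rceil$, so that $A_J\asymp j^{-2}A_j$ and $\beta_J\asymp j^{2\kappa/s-2}\beta_j$. By the choice of $\gamma$, both $\sqrt t\,A_J$ and $\|\psi_J\|_K$ are $O(j^{\gamma-2}\beta_j)$. Lemma~\ref{lem:flow}(a) gives, for every design,
\begin{equation}\label{eq:fixednorm}
\sqrt t\,\|\bar f_t-\psi_J\|_n+\|\bar f_t\|_K+\|\psi_J\|_K\lesssim j^{\gamma-2}\beta_j .
\end{equation}

\textbf{Step 3: The attack.} Apply Lemma~\ref{lem:slope} with $E=E_j$, $\epsilon=\epsilon_j$, $\rho=1$, $h=\bar f_t$, $\psi=\psi_J$ and $a=rj^{-2\gamma}$. The first factor in \eqref{eq:cond} is at most $2j^{-2\gamma}$. By \eqref{eq:fixednorm}, the left side is $O(j^{-4}\beta_j^2)$, while the right side has order $j^{-2}\beta_j^2$. The condition thus holds for large $t$, and \eqref{eq:attack} gives
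\[
\Bt\gtrsim a^2\beta_j^2j^{-2}\asymp r^2t^{1-\theta}j^{-6\gamma-6}.
\]

\textbf{Step 4: The bias.} For all large $i$, Lemma~\ref{lem:bias} on $E_i$ and the bound $2^{-i\kappa}\le\epsilon_i$ give
\begin{equation}\label{eq:fixedbias}
\|\bar f_t\circ\Phi-f_0\|_2\ge\epsilon_i\big(c\beta_i/i-C\|\bar f_t\|_K\big).
\end{equation}
Take $i=j+\lceil\frac\gamma{\kappa-s}\log_2j\rceil$. Then $\beta_i/i\asymp j^{\gamma-1}\beta_j$, which dominates the bound \eqref{eq:fixednorm} for large $t$. Hence $\Bt\gtrsim A_i^2/i^2\gtrsim t^{-\theta}/\log^Ct$.

For $t$ in a bounded interval $[0,t_0]$, we have $\|\bar f_t\|_K\le\sqrt{t_0}\,\|f_0\|_\infty$. Since $\beta_i/i\to\infty$, a fixed large $i$ in \eqref{eq:fixedbias} gives $\Bt\gtrsim1$. This completes the proof of \eqref{eq:fixed1}.

\textbf{Step 5: Optimizing over $t$.} The risk is bounded below by a constant for $t\le1$, by Step~4, and for $t\ge T_n$, by Lemma~\ref{lem:var}. Let $1\le t\le T_n$.

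If $t\le r^{-2}$, the first term of \eqref{eq:fixed1} is $\gtrsim r^{2\theta}/\log^C(e/r)$. If $t\ge r^{-2}$, the second term obeys the same bound, because $t^{1-\theta}/\log^C(et)$ is increasing up to a constant factor. The term in $n$ follows from \eqref{eq:fixed1} when $t\le t^*$, and from Lemma~\ref{lem:var} when $t\ge t^*$. This proves \eqref{eq:fixed2}. \qed

\section{Proof of Section 5}
\subsection{Lower Bounds}
Here $\tau=T_n$. Part 1 follows from Lemma~\ref{lem:var}, \eqref{eq:noiselow} and \eqref{eq:BV}, since $\Vt$ does not depend on $f^*$. The lower bound in part 3 is \eqref{eq:signallow}.

For part 2, let $2^j=N(T_n)$. Apply Lemma~\ref{lem:slope} with $E=E_j$, $\rho=1$, $\psi=\zeta_j$, $\beta=1$, $h=F_tS\zeta_j$ and $a=rj^{-2\gamma}$. By \eqref{eq:zeta} and Lemma~\ref{lem:flow}(b), the left side of \eqref{eq:cond} is $O(j^{4d-2\gamma})=O(j^{-4})$. So the condition holds for large $n$. Also $\sum_i\zeta_j(X_i)^2\le n\epsilon_j^2$. Lemma~\ref{lem:flow}(c) and \eqref{eq:attack} give
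\[
\Vt\gtrsim\frac{a^2|E_j|}{n\epsilon_j^2}\asymp r^2n^{1/d}j^{-6\gamma-2},\qquad j\asymp\log n .
\]

\subsection{Upper Bound}
We return to general $p$ and $\phi\in\mathcal L$. Let $\delta_i=\min_{k\ne i}|U_i-U_k|$. We first show that
\begin{equation}\label{eq:interp}
\|F_ty\|_K^2\le\|F_\infty y\|_K^2\lesssim\sum_iy_i^2/\delta_i .
\end{equation}
The first inequality holds because $q_t$ increases with $t$. For the second, place at each $X_i$ a rescaled copy of a fixed smooth bump, with height $y_i$ and radius $2^{-j(i)}$, where $2^{-j(i)}\le\delta_i/(2\sqrt d)<2^{1-j(i)}$. The bumps have disjoint supports, so their sum interpolates $y$. The sum of the bumps with $j(i)=j$ satisfies the hypothesis of \eqref{eq:orth} with $a_j^2=2^j\sum_{j(i)=j}y_i^2$. Since $F_\infty y$ has minimum norm among interpolants, \eqref{eq:interp} follows.

Union bounds give $\mathbb P(\delta_i<v\mid U_i)\lesssim nv^d$ and $\mathbb P(\min_i\delta_i<v)\lesssim n^2v^d$. Since $d\ge2$, integrating these tails yields
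\[
\E[1/\delta_i\mid U_i]\lesssim n^{1/d},\qquad \E\max_i1/\delta_i\lesssim n^{2/d}.
\]
Take $\psi$ from Lemma~\ref{lem:approx} at time $T_n$, and put $e=f^*-\psi\circ\Phi$. Then $\bar f_t=F_tS\psi+F_t(e(U_i))_i$. Lemma~\ref{lem:flow}(b) and \eqref{eq:interp} give
\[
\E\|\bar f_t\|_K^2\lesssim\|\psi\|_K^2+T_n\|e\|_2^2\lesssim T_n^{1-\theta}.
\]
By \eqref{eq:holder}, $\Bt\lesssim T_n^{1-\theta}=n^{(d+1-2s)/d}$.

Finally, Lemma~\ref{lem:flow}(c) and \eqref{eq:interp} give $\Var_\xi\ell(\eta_t)\lesssim\|\ell\|^2\max_i1/\delta_i$ for every bounded linear functional $\ell$. Using \eqref{eq:holder} and Dudley's bound as in Appendix~A.2, we obtain $\Vt\lesssim\E\max_i1/\delta_i\lesssim n^{2/d}$. Together with \eqref{eq:BV}, this proves part 3. \qed

\end{document}
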